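# Counter-Examples and a Convergence Criterion for Restarted Orthogonal Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

In a Hilbert space, the pure and the orthogonal greedy algorithms both converge for every complete dictionary. Restarting the orthogonal algorithm after cycles of $n_1,n_2,\dots$ steps gives an intermediate method, which is *partially greedy* in the sense of Gribonval. We show that it can diverge, and we characterize the sequences $\{n_p\}$ for which this happens with some dictionary and some vector. They include $n_p=p$ and $n_p=2^p$. Three sharp thresholds follow, for any nondecreasing sequence $\{N_p\}$ of positive integers. The bound $n_p\le N_p$ guarantees convergence for all dictionaries if and only if $\sum 2^{-N_p}/p=\infty$. The bound $n_p\ge N_p$ does so if and only if $\sum(\log^*N_p/p)^2=\infty$, where $\log^*$ is the iterated logarithm. Orthogonalizing at most $N_m$ of the first $m$ steps, for every $m$, does so if and only if $\sum 1/(mN_m)=\infty$.

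*Key Words:* nonlinear approximation; partially greedy algorithms; orthogonal matching pursuit; restarts; convergence.

## 1. INTRODUCTION

Let $\mathscr D$ be a complete dictionary in a Hilbert space $\mathscr H$, that is, a set of unit vectors (*atoms*) with dense span. Write $\|x\|_{\mathscr D}=\sup_{g\in\mathscr D}|\langle x,g\rangle|$. The pure greedy algorithm, or Matching Pursuit [9], computes residuals by

$$r_{m+1}=r_m-\langle r_m,g_m\rangle g_m, \tag{1}$$

where $g_m\in\mathscr D$ and $|\langle r_m,g_m\rangle|=\|r_m\|_{\mathscr D}$. The argument of Jones [4] shows that $\|r_m\|\to0$. Weak greedy algorithms only require $|\langle r_m,g_m\rangle|\ge t_m\|r_m\|_{\mathscr D}$, and their convergence is now understood. After the results of [8, 12], Temlyakov [13] characterized the sequences $\{t_m\}$ that work for all dictionaries, and Novikov [10] put this criterion in closed form.

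Gribonval [3] considered steps that are better than the pure greedy one. In a *partially greedy* algorithm the unit vector $g_m$ in (1) may lie outside $\mathscr D$, provided that

$$|\langle r_m,g_m\rangle|\ge\|r_m\|_{\mathscr D}. \tag{2}$$

He showed that such an algorithm can diverge. The additional vectors in his example are designed for that purpose, and he suggested that the good behaviour seen in practice might come from the particular rule that produces them.

The most classical rule for improving a greedy step is orthogonalization: one selects the best atom of $\mathscr D$ and orthogonalizes it against atoms selected before. If all of them are kept, this is the orthogonal greedy algorithm, or Orthogonal Matching Pursuit [1, 2, 11], which converges for every dictionary [12]. Its cost per step grows with the number of atoms kept, so it is natural to clear the memory from time to time and to restart from the current residual. The resulting method satisfies (2), builds its approximants from $\mathscr D$ alone, and lies between two convergent algorithms.

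The criteria of [10, 13] do not decide its convergence, because the orthogonalized vectors leave $\mathscr D$. The closest method in the literature that we know is the super greedy algorithm of Liu and Temlyakov [7]. It also projects on successive groups of atoms, but it selects each group from a single residual, and it is analyzed in [7] for incoherent dictionaries.

The purpose of this article is to show that Gribonval's phenomenon occurs for the restarted algorithm, and to determine exactly when. We give a necessary and sufficient condition on the cycle lengths $n_p$ for convergence with all dictionaries, with no monotonicity or regularity assumption. Divergence is possible as soon as $n_p$ is about $(1+\varepsilon)\log_2\log p$. It remains possible when $n_p$ is a tower of twos of height $\lfloor p^{\gamma}\rfloor$ with $0<\gamma<1/2$, and it is impossible for such towers when $\gamma\ge1/2$. Moreover, Matching Pursuit can be made to diverge by orthogonalizing only $O(\log m\,(\log\log m)^{1+\varepsilon})$ of its first $m$ steps, and this is false for $\varepsilon=0$.

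In Section 2 we define the algorithm and state the results. In Section 3 we build the counter-examples. In Section 4 we show that the hypothesis of this construction is necessary, and we derive the thresholds.

## 2. RESTARTED ALGORITHMS AND SCHEDULES

A *schedule* is a sequence $\{n_p\}_{p\ge1}$ of positive integers. Given $R_1\in\mathscr H$, the $p$th *cycle* starts from $R_{p,1}=R_p$. For $1\le l\le n_p$ it selects $g_{p,l}\in\mathscr D$ and updates the residual according to

$$|\langle R_{p,l},g_{p,l}\rangle|=\|R_{p,l}\|_{\mathscr D},\qquad R_{p,l+1}=R_p-P_{p,l}R_p, \tag{3}$$

where $P_{p,l}$ is the orthogonal projection on $\operatorname{span}(g_{p,1},\dots,g_{p,l})$. It ends with $R_{p+1}=R_{p,n_p+1}$. As usual, we consider runs in which the suprema are attained. The first step of a cycle is a pure greedy step, and we call the other steps *orthogonalized*.

The projections are nested and $R_{p,l+1}\perp g_{p,l}$. Hence

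$$\langle R_{p,l},R_{p,l'}\rangle=\|R_{p,l'}\|^2\quad(l\le l'),\qquad \|R_{p,l}\|^2-\|R_{p,l+1}\|^2\ge\|R_{p,l}\|_{\mathscr D}^2. \tag{4}$$

So the successive residuals satisfy (1) and (2), with the normalized increments as the vectors $g_m$.

We call a schedule *safe* if $\|R_p\|\to0$ for every run, with every complete dictionary in every real or complex Hilbert space. The schedule $n_p\equiv1$ is safe, and there is also convergence if one never restarts. This suggests the following statement.

*Conjecture* 2.1. Every schedule is safe.

Our main result describes all the exceptions to it.

**THEOREM 2.1.** *A schedule $\{n_p\}$ is unsafe if and only if there are integers $0\le b_1\le b_2\le\cdots$, $\ 0\le k_1<k_2<\cdots$ and $T_j\ge1$ such that*

$$\sum_p n_p4^{-b_p}<\infty,\qquad \sum_j\frac1{T_j}<\infty, \tag{5}$$

*and, for every $j$,*

$$[\,k_j,\ k_{j+1}+\log_2T_j\,]\subset[\,b_p,\ b_p+n_p\,]\quad\text{for at least }T_j\text{ indices }p. \tag{6}$$

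It is enough to check (6) for large $j$, since finitely many $j$ may be discarded.

The quantities have the following meaning. The number $2^{-b_p}$ is the size of the correlations with atoms during cycle $p$. A cycle of length $n_p$ can move the residual in a direction that its atoms see with an attenuation of order $2^{-n_p}$. Finally, $T_j$ such moves turn the residual through a right angle, with an energy loss of order $1/T_j$.

To state explicit consequences, let $W(0)=1$, $W(j+1)=2^{W(j)}$ and $\log^*x=\min\{j\ge0:W(j)\ge x\}$.

**THEOREM 2.2.** *Let $\{N_p\}$ be a nondecreasing sequence of positive integers.*

(a) *All schedules with $n_p\le N_p$ for every $p$ are safe if and only if $\sum_p2^{-N_p}/p=\infty$.*

(b) *All schedules with $n_p\ge N_p$ for every $p$ are safe if and only if $\sum_p(\log^*N_p/p)^2=\infty$.*

(c) *All schedules that have, for every $m$, at most $N_m$ orthogonalized steps among the first $m$ are safe if and only if $\sum_m1/(mN_m)=\infty$.*

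(d) *A nondecreasing schedule with $n_{4p}\le2^{n_p/2}$ for large $p$ is safe if and only if $\sum_p2^{-n_p}/p=\infty$.*

(e) *For $\gamma>0$, the schedule $n_p=W(\lfloor p^\gamma\rfloor)$ is safe if and only if $\gamma\ge1/2$.*

*In each of these statements, the counter-examples can be chosen with $R_1$ a linear combination of two atoms.*

For instance, (d) shows that $n_p=p$, $n_p=2^p$ and $n_p=2^{2^p}$ are unsafe.

## 3. A COUNTER-EXAMPLE

This section proves that (5) and (6) are sufficient for divergence.

**PROPOSITION 3.1.** *Assume (5) and (6). There are a countable complete dictionary in a real Hilbert space and a vector $R_1$ such that the maximizer in (3) exists and is unique at every step, and $\|R_p\|\ge1/2$ for all $p$.*

*Assume moreover that*

$$\sum_p n_p2^{-b_p}<\infty,\quad\text{and the }T_j\text{ indices in (6) can be chosen with }b_p=k_j. \tag{7}$$

*Then $R_1$ can be taken to be a linear combination of two atoms.*

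We first design a single cycle, in which a prescribed displacement $\Delta$ is almost orthogonal to all the atoms. The doubling that achieves this is modelled on Wilkinson's example of growth in Gaussian elimination with partial pivoting [14].

**LEMMA 3.1.** *Let $n\ge2$, $a>0$ and $\rho\ge9a$. There are a basis $g_1,\dots,g_n$ of $\mathbb R^n$ made of unit vectors, and orthogonal vectors $z,\Delta$ with $\|\Delta\|=\rho$, with the following properties. For $1\le l\le n$, let $v_l$ be the component of $v=z+\Delta$ orthogonal to $g_1,\dots,g_{l-1}$. Then*

(i) *$\langle v_l,g_l\rangle=a$, and $|\langle v_l,g_r\rangle|<a$ for $r\ne l$;*

(ii) *$\langle\Delta,g_r\rangle=0$ for $r\ne2$, $\ |\langle\Delta,g_2\rangle|\le2^{4-n}a$, and $|\langle v,g_2\rangle|\le a/9$;*

(iii) *$0\le\langle v_l,\Delta\rangle\le\rho^2$, $\ \|z\|^2\le9na^2$, and $|\langle v_l,z\rangle|\le9na^2$.*

*Proof.* Choose $\tau\in[3/2,2)$ so close to $2$ that $3\tau^{2-n}\le2^{4-n}$. Let $e_1,\dots,e_n$ be the canonical basis. Put $c_1=a$, $c_r=3a$ for $1<r<n$, and $c_n=c$, where $c\ge3a$ will be chosen below. Set

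$$v=\sum_{r=1}^nc_re_r,\qquad w=\sum_{r=2}^n\tau^{r-n}c_re_r,\qquad\phi_r=\frac a{c_r}e_r,$$

and

$$g_1=e_1,\qquad g_2=\phi_2-\beta_2e_1,\qquad g_r=\phi_r-\tau\phi_{r-1}+\beta_re_1\quad(r\ge3).$$

As $0<\|\phi_r\|\le1/3$ for $r\ge2$, there are $\beta_r\in(0,1)$ that make these vectors of norm one, and $\beta_2\ge8/9$.

The system is triangular, so $v_l=\sum_{r\ge l}c_re_r$. The inner products of $v_1=v$ with $g_1$, $g_2$ and $g_r$ $(r\ge3)$ are $a$, $(1-\beta_2)a$ and $(1-\tau+\beta_r)a$. For $l\ge2$, the product $\langle v_l,g_r\rangle$ equals $0$, $a$ or $(1-\tau)a$ according as $r<l$, $r=l$ or $r>l$. This proves (i) and the last bound in (ii).

Let $\Delta=\kappa w$ be the orthogonal projection of $v$ on $\mathbb Rw$, and let $z=v-\Delta$. We have

$$c^2\le\|w\|^2\le\langle v,w\rangle\le c^2+9a^2\sum_{i\ge1}\tau^{-i}\le3c^2.$$

Thus $1\le\kappa\le3$ and $c\le\|\Delta\|\le3c$. By continuity, some $c\ge3a$ gives $\|\Delta\|=\rho$. Since $\langle w,g_r\rangle=0$ for $r\ne2$ and $\langle w,g_2\rangle=\tau^{2-n}a$, we obtain (ii).

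The coordinates of $v$ and $w$ are nonnegative, so $0\le\langle v_l,\Delta\rangle\le\langle v,\Delta\rangle=\rho^2$. The last coordinate of $v_l-w$ is zero and the others have modulus at most $3a$, so $\|v_l-w\|\le3a\sqrt n$. The rest of (iii) follows from $\|z\|\le\|v-w\|$ and $\langle v_l,z\rangle=\langle v_l-w,z\rangle$. ∎

*Notations.* Since $T_j\to\infty$, we may replace $T_j$ by $\lfloor2^{-8}T_j\rfloor$, discard finitely many $j$ and renumber. We then have $\sum1/T_j\le1/4$, and sets $A_j$ of exactly $T_j$ indices such that

$$b_p\le k_j,\qquad2^{n_p}\ge2^8\,T_j\,2^{k_{j+1}-b_p}\qquad(p\in A_j). \tag{8}$$

Under (7) we choose them with $b_p=k_j$ on $A_j$. In general the sets $A_j$ may overlap, but (8) shows that each $p$ belongs to finitely many of them. We call $p$ *active* if it belongs to at least one, and we then write $j(p)=\max\{j:p\in A_j\}$. An active $p$ has $n_p\ge2$. The other indices are *idle*. Let $u_0,u_1,\dots$ be orthonormal, and let $Q_j$ be the orthogonal projection on $\operatorname{span}(u_0,\dots,u_j)$.

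The next lemma provides the part of the residual that survives. The principle, that many small projections can turn a vector while hardly shortening it, is well known; see [3] and, for products of projections, [6]. Here several rotations have to proceed at the same time.

**LEMMA 3.2.** *There are vectors $y_p\in\operatorname{span}\{u_j\}$, with $y_1=u_0$, such that*

(i) *$y_p-y_{p+1}\perp y_{p+1}$ and $1/2\le\|y_p\|\le1$;*

(ii) *$y_{p+1}=y_p$ if $p$ is idle, and $y_p-y_{p+1}$ is in the range of $Q_{j(p)}$ if $p$ is active;*

(iii) *$Q_{j-1}y_p=0$ whenever $b_p>k_j$.*

*Proof.* We work with vectors $y$ that have nonnegative coordinates and norm at most one. For $j\ge1$, let $\omega_j(y)\in[0,\pi/2]$ be the angle between $Q_jy$ and $u_j$, with $\omega_j(y)=0$ if $Q_jy=0$. Thus $\omega_j(y)=0$ exactly when $Q_{j-1}y=0$, and in that case we put $U_jy=y$. Otherwise write

$$Q_jy=r(\sin\omega\ e+\cos\omega\ u_j),$$

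where $\omega=\omega_j(y)$ and $e$ is the unit vector along $Q_{j-1}y$. Define $U_jy$ by replacing $\omega$ with $\omega'=\max(0,\omega-\pi/(2T_j))$, leaving $y-Q_jy$ unchanged. This multiplies $Q_{j-1}y$ by a number in $[0,1]$ and preserves $\|Q_jy\|$. Hence it increases none of the angles $\omega_i$.

Suppose that $y'$ is obtained from $y$ by maps $U_i$ with $i<j$. We claim that

$$\|U_jy'-y\|^2\le\Big(\frac{\pi}{2T_j}\Big)^2+\|y'-y\|^2. \tag{9}$$

Indeed, $y'$ has the same $r$ and $\omega$ as $y$, and the claim is trivial if $\omega=0$. Otherwise $y'$ differs from $y$ only in having another unit vector $e'$ in place of $e$. The left side of (9) equals

$$r^2\big(2-2\cos(\omega-\omega')\big)+r^2\sin\omega\sin\omega'\,\|e-e'\|^2,$$

while $\|y'-y\|^2=r^2\sin^2\omega\,\|e-e'\|^2$. This proves the claim.

For idle $p$, put $y_{p+1}=y_p$. For active $p$, apply to $y_p$ all the maps $U_j$ with $p\in A_j$, in increasing order of $j$, and call the result $\tilde y$. With $Q=Q_{j(p)}$, put

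$$y_{p+1}=\mu Q\tilde y+(y_p-Qy_p),$$

where $\mu Q\tilde y$ is the orthogonal projection of $Qy_p$ on $\mathbb RQ\tilde y$. We can take $\mu\in[0,1]$, because $Qy_p$ and $Q\tilde y$ have equal norms and nonnegative coordinates. This last contraction does not increase any $\omega_i$ either.

Property (ii) and the orthogonality in (i) hold by construction. Moreover $\|y_p-y_{p+1}\|\le\|y_p-\tilde y\|$, so (9) gives

$$\sum_p\|y_p-y_{p+1}\|^2\le\sum_jT_j\Big(\frac\pi{2T_j}\Big)^2\le\frac{\pi^2}{16}<\frac34.$$

This proves (i). If $b_p>k_j$, all the elements of $A_j$ precede $p$. The map $U_j$ has then been applied $T_j$ times, so $\omega_j(y_p)=0$. This proves (iii). ∎

*Proof of Proposition 3.1.* Put

$$a_p=\varepsilon2^{-b_p}\Big(1+\frac1p\Big),\qquad a_p'=\varepsilon2^{-b_p}\Big(1+\frac1{p+1}\Big),$$

where $\varepsilon>0$ is so small that $81\sum a_p^2\le1$. Note that $a_p>a_p'\ge a_q$ for $q>p$.

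We first lengthen the steps of $\{y_p\}$ where necessary. Let $\mathscr H_0$ have the orthonormal basis $\{u_j\}_{j\ge0}\cup\{u_p'\}_{p\ge1}$, and set

$$x_p=y_p+\sum_{q\ge p}\sigma_qu_q',\qquad\Delta_p=x_p-x_{p+1}=y_p-y_{p+1}+\sigma_pu_p'.$$

Here $\sigma_p=0$ for idle $p$. For active $p$, it is the least nonnegative number such that

$$\|\Delta_p\|\ge\max\big(9a_p,\ 1/(2T_{j(p)})\big). \tag{10}$$

Then $\sum\sigma_p^2\le81\sum a_p^2+\sum1/(4T_j)\le2$. Hence $1/2\le\|x_p\|\le2$, and $\Delta_p\perp x_{p+1}$. By Lemma 3.2, for active $q$,

$$\Delta_q\perp x_p\quad\text{whenever }b_p>k_{j(q)+1}. \tag{11}$$

We now define the atoms, in an orthogonal sum $\mathscr H_0\oplus\mathscr E_1\oplus\mathscr E_2\oplus\cdots$.

For active $p$, let $\dim\mathscr E_p=n_p-1$ and $\mathscr V_p=\mathscr E_p\oplus\mathbb R\Delta_p$. Apply Lemma 3.1 with $n_p$, $a_p$ and $\rho=\|\Delta_p\|$, and map $\mathbb R^{n_p}$ isometrically onto $\mathscr V_p$ so that $\Delta$ goes to $\Delta_p$. This gives atoms $g_{p,r}$, vectors $v_{p,l}$, and $z_p\in\mathscr E_p$.

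For idle $p$, let $\mathscr V_p=\mathscr E_p$ have an orthonormal basis $g_{p,1},\dots,g_{p,n_p}$. Let $z_p\in\mathscr E_p$ have strictly decreasing coordinates in $(a_p',a_p]$, and let $v_{p,l}$ be $z_p$ with its first $l-1$ coordinates set to zero.

In both cases $v_{p,1}=z_p+\Delta_p$ and $\|z_p\|^2\le9n_pa_p^2$. So $\sum\|z_p\|^2<\infty$ by (5). Let $\mathscr D=\{g_{p,r}\}$, and define

$$R_p=x_p+\sum_{q\ge p}z_q,\qquad R_{p,l}=R_{p+1}+v_{p,l}\quad(1\le l\le n_p).$$

We have $R_{p,1}=R_p$ and $R_{p+1}\perp\mathscr V_p$. These vectors therefore satisfy the update rule in (3), and $\|R_p\|\ge1/2$. Since $b_p\to\infty$, Lemma 3.2(iii) shows that $R_p\to0$ weakly. As $R_1-R_p\in\operatorname{span}\mathscr D$, the vector $R_1$ belongs to the closed span of $\mathscr D$, which we take as $\mathscr H$.

It remains to check the selection rule. Among the atoms of cycle $p$, the atom $g_{p,l}$ is the unique best one for $R_{p,l}$, and its correlation exceeds $a_p'$. We show that

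$$|\langle R_{p,l},g_{q,r}\rangle|\le a_p'\qquad(q\ne p). \tag{12}$$

By Lemma 3.1(iii), the component $\xi$ of $R_{p,l}$ in $\mathscr H_0$ lies on the segment $[x_p,x_{p+1}]$. We have

$$\langle R_{p,l},g_{q,r}\rangle=\langle\xi,g_{q,r}\rangle+\mathbf 1_{q>p}\,\langle z_q,g_{q,r}\rangle .$$

If $q$ is idle or $r\ne2$, then $g_{q,r}\perp\mathscr H_0$ and $|\langle z_q,g_{q,r}\rangle|\le a_q$, which gives (12).

Now let $q$ be active, $r=2$ and $j=j(q)$. For every $x\in\mathscr H_0$ with $\|x\|\le2$, Lemma 3.1(ii), (10) and (8) give

$$|\langle x,g_{q,2}\rangle|=\frac{|\langle x,\Delta_q\rangle|}{\|\Delta_q\|^2}\,|\langle\Delta_q,g_{q,2}\rangle|\le2^6T_j2^{-n_q}a_q\le\frac14\,2^{b_q-k_{j+1}}a_q. \tag{13}$$

The right side is at most $a_q/8$, and also at most $\varepsilon2^{-k_{j+1}}$. There are three cases.

- If $q>p$, apply (13) to $\xi$ and to $\Delta_q=v_{q,1}-z_q$. The left side of (12) is at most $a_q/8+a_q/8+a_q/9<a_p'$.
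- If $q<p$ and $b_p\le k_{j+1}$, it is at most $\varepsilon2^{-k_{j+1}}\le\varepsilon2^{-b_p}<a_p'$.
- If $q<p$ and $b_p>k_{j+1}$, it vanishes by (11).

This proves (12) and the first assertion.

Finally assume (7), and take $\varepsilon$ so small that also $\sum a_p\le1/36$. The sets $A_j$ now come one after another. The vector $y_p$ is a multiple of $u_{j-1}$ when $A_j$ begins, and each $p\in A_j$ turns it by exactly $\pi/(2T_j)$. For such $p$,

$$\|y_p-y_{p+1}\|=\|y_p\|\sin\frac\pi{2T_j}\ge\frac1{2T_j},\qquad T_ja_p\le2\sum_{q\in A_j}a_q\le\frac1{18}.$$

So all the $\sigma_p$ vanish, and $R_1=u_0+\sum z_q$. As soon as $b_p>k_1$, Lemmas 3.1(iii) and 3.2(iii) give

$$|\langle R_{p,l},R_1\rangle|\le9\sum_{q\ge p}n_qa_q^2\le9a_p\sum_qn_qa_q.$$

Hence $|\langle R_{p,l},R_1\rangle|/a_p'$ is bounded over all $p$ and $l$. Adjoin to $\mathscr H$ an orthogonal unit vector $e$, and add to $\mathscr D$ the normalizations of $e\pm\eta R_1$ (two nearly parallel atoms serve the same purpose in [5]). For small $\eta>0$ these atoms have correlation at most $a_p'$ with every $R_{p,l}$, so the run is unchanged. Their span contains $R_1$. ∎

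By (13), the atoms of this dictionary form a weakly null sequence, so every vector has a best atom. The pure and the orthogonal greedy algorithms can thus be run on the same $R_1$, and both converge.

## 4. COMMENTS AND CONSEQUENCES

We now show that every counter-example, whatever its dictionary, forces (5) and (6). Given a run, write $G_p=R_p-R_{p+1}$ and $\delta_p=\|G_p\|^2$. By (4),

$$\sum_p\delta_p\le\|R_1\|^2,\qquad\delta_p\ge\sum_{l=1}^{n_p}\|R_{p,l}\|_{\mathscr D}^2. \tag{14}$$

The first lemma says that no cycle can hide its displacement much better than the one in Lemma 3.1.

**LEMMA 4.1.** *If $\|R_{p,l}\|_{\mathscr D}\ge a>0$ for $1\le l\le n_p$, then for every $x\in\mathscr H$,*

$$|\langle x,G_p\rangle|\le2^{n_p}a^{-1}\delta_p\|x\|_{\mathscr D}.$$

*Proof.* Write $G_p=\sum_r\alpha_rg_{p,r}$. By (4),

$$\sum_{r\ge l}\alpha_r\langle g_{p,r},R_{p,l}\rangle=\langle G_p,R_{p,l}\rangle=\|R_{p,l}\|^2-\|R_{p+1}\|^2\in[0,\delta_p].$$

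By the selection rule, the inner product with $r=l$ has the largest modulus. Thus $|\alpha_l|\le\delta_p/a+\sum_{r>l}|\alpha_r|$. Backward induction gives $\sum_r|\alpha_r|\le(2^{n_p}-1)\delta_p/a$. ∎

Cycles of very different lengths may act together. To separate their contributions we use a Bessel inequality for Haar-type functions, obtained by the standard almost-orthogonality argument.

**LEMMA 4.2.** *Let $J_p\subset\mathbb R$ be intervals of lengths $L_p\in(0,1]$. For $L=2^{-i}$, $i\ge1$, say that $p$ has class $L$ if $L<L_p\le2L$. Suppose that, for each such $L$, every interval of length $L/2$ is contained in $J_p$ for at most $4/L$ indices $p$ of class $L$. Put $\psi_p=\mathbf 1_{J_p}-\mathbf 1_{J_p+L_p}$. Then, with an absolute constant $C_0$,*

$$\sum_p\Big\|\int\psi_pF\Big\|^2\le C_0\int\|F\|^2\qquad\text{for all }F\in L^2(\mathbb R;\mathscr H).$$

*Proof.* Each $J_q$ of class $L'$ contains an interval of the grid with mesh $L'/2$, and the support of $\psi_q$ has length at most $4L'$. So an interval of length at most $4L'$ meets the supports of $O(1/L')$ functions of class $L'$.

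Fix $p$ of class $L$. For $q$ of class $L'$ we have $|\int\psi_p\psi_q|\le4\min(L,L')$, and this integral is nonzero for only $O(1/L')$ such $q$. For $L'\ge L$ this follows from the previous paragraph. For $L'<L$ it follows because $\psi_q$ has mean zero, so that its support must contain one of the three jumps of $\psi_p$. Therefore

$$\sum_q\Big|\int\psi_p\psi_q\Big|\sqrt{\frac{L_q}{L_p}}=O\Big(\sum_{L'}\frac{\min(L,L')}{\sqrt{LL'}}\Big)=O(1).$$

By Schur's test, the Gram matrix of $\{\psi_p\}$ is bounded on $\ell^2$. This is the inequality for scalar $F$. The general case follows by summing over the coordinates of $F$. ∎

**PROPOSITION 4.1.** *Every unsafe schedule satisfies (5) and (6).*

*Proof.* Scale a divergent run so that all its residuals have norm at least $1$, and let $M=\|R_1\|$. By completeness, all the numbers $\|R_{p,l}\|_{\mathscr D}$ are positive. Let $b_p$ be the least nonnegative integer such that $\|R_{q,l}\|_{\mathscr D}\ge2^{-b_p}$ for all $q\le p$ and $l\le n_q$. This sequence is nondecreasing, and (14) gives $\sum n_p4^{-b_p}\le M^2$. In particular $b_p\to\infty$. Put $d_p=b_p+n_p$.

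*Step 1: test vectors.* For an integer $k\ge0$, let $q$ be the first index with $b_q>k$. Cycle $q$ contains a residual $Y_k=R_{q,l}$ with $\|Y_k\|_{\mathscr D}<2^{-k}$. Lemma 4.1 gives

$$|\langle Y_k,G_p\rangle|\le2^{d_p-k}\delta_p\qquad\text{for all }p,k. \tag{15}$$

By (4),

$$1\le\|Y_k\|^2=\langle Y_k,R_q\rangle=\langle Y_k,R_1\rangle-\sum_{b_p\le k}\langle Y_k,G_p\rangle.$$

The sequence $\{Y_k\}$ is bounded and $\mathscr D$ is complete, so $Y_k\to0$ weakly. For large $k$ we thus have

$$-\operatorname{Re}\sum_{b_p\le k}\langle Y_k,G_p\rangle\ge\frac12. \tag{16}$$

*Step 2: a shortest path problem.* For $0\le k<k'$, let $h(k,k')$ be the largest integer $T\ge0$ such that at least $T$ indices $p$ satisfy $b_p\le k$ and $2^{d_p-k'}\ge T$. This function is nondecreasing in $k$ and nonincreasing in $k'$. For fixed $k$ it vanishes when $k'$ is large. We must find an infinite chain $k_1<k_2<\cdots$ of finite *cost* $\sum_j1/h(k_j,k_{j+1})$, where $1/0=\infty$. We can then take $T_j=h(k_j,k_{j+1})$.

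If $h(k,k+1)=0$, then $d_p\le k$ whenever $b_p\le k$. By (15), the left side of (16) is then at most $\sum_p\min(1,2^{d_p-k})\delta_p$, which tends to zero as $k\to\infty$. We can therefore fix $k_1$ such that (16) holds and $h(k,k+1)\ge1$ for all $k\ge k_1$.

Let $V(k)$ be the least cost of a finite chain from $k_1$ to $k$, and let $V(k)=0$ for $k\le k_1$. The monotonicity of $h$ shows that $V$ is nondecreasing and that

$$V(k')-V(k)\le1/h(k,k')\qquad(0\le k<k'). \tag{17}$$

In particular $\lambda_k:=V(k+1)-V(k)\le1$ and $V(d_p)-V(b_p)\le1$.

It suffices to prove that $\sum\lambda_k<\infty$. Indeed, the finite chains from $k_1$ of cost at most $\sup V$ then form an infinite tree with finite branching, and König's lemma gives the required chain.

*Step 3: an interval for each cycle.* Let $s_p$ be the least integer $s\ge b_p$ such that

$$2^{d_p-k}\big(V(k+1)-V(b_p)\big)\le16\qquad\text{for all }k\ge s. \tag{18}$$

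For $k=d_p+i$ with $i\ge0$, the left side is at most $2^{-i}(i+2)$. So $s_p\le d_p$. The interval $J_p=[V(b_p),V(s_p))$ thus has length $L_p\le1$. If $L_p>0$, the inequality in (18) holds at $k=s_p$ and fails at $k=s_p-1$, whence

$$8<2^{d_p-s_p}L_p\le16. \tag{19}$$

The nonempty $J_p$ satisfy the hypothesis of Lemma 4.2. Suppose indeed that $4/L$ of them, of class $L$, contain a common interval of length $L/2$. Let $k$ be the largest of their $b_p$ and $k'$ the smallest of their $s_p$. Then $V(k')-V(k)\ge L/2$, so $k<k'$. But (19) gives $h(k,k')\ge4/L$, which contradicts (17).

Call an integer $k\ge k_1$ *good* if $\sum_{s_p\le k}2^{d_p}\delta_p\le2^{k-2}$, and *bad* otherwise.

*Step 4: the bad integers.* List the indices $p$ in order of nondecreasing $s_p$. Starting from $0$, lay down consecutive intervals of lengths $2^{d_p}\delta_p$ in this order. Let $\varphi$ equal $2^{-d_p}$ on the interval attached to $p$, and $0$ outside these intervals. Then $\int\varphi=\sum\delta_p\le M^2$.

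If $k$ is bad, $[2^{k-3},2^{k-2})$ is covered by intervals with $s_p\le k$. For these, (18) gives $2^{-d_p}\ge2^{-k}\lambda_k/16$. So the integral of $\varphi$ over $[2^{k-3},2^{k-2})$ is at least $\lambda_k/128$. These ranges are disjoint, and thus

$$\sum_{k\text{ bad}}\lambda_k\le128M^2.$$

*Step 5: the good integers.* If $k$ is good, (15) and (16) give

$$-\operatorname{Re}\sum_{p:\ b_p\le k<s_p}\langle Y_k,G_p\rangle\ge\frac14. \tag{20}$$

Let $K$ be a finite set of good integers, and put

$$X=\sum_{k\in K}\lambda_k,\qquad F=\sum_{k\in K}Y_k\mathbf 1_{[V(k),V(k+1))}.$$

Then $\int\|F\|^2\le M^2X$. Multiplying (20) by $\lambda_k$ and summing over $K$, we get

$$\frac X4\le\sum_{p:\,L_p>0}\Big|\Big\langle\int_{J_p}F,\ G_p\Big\rangle\Big|.$$

On $J_p+L_p$, the nonzero values of $F$ are vectors $Y_k$ with $k\ge s_p$. By (15) and (19), $|\langle\int_{J_p+L_p}F,G_p\rangle|\le16\delta_p$. Lemma 4.2 and the Cauchy–Schwarz inequality now yield

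$$\frac X4\le\sum_{p:\,L_p>0}\Big\|\int\psi_pF\Big\|\sqrt{\delta_p}+16\sum_p\delta_p\le M^2\sqrt{C_0X}+16M^2.$$

So $X$ is bounded independently of $K$. Together with Step 4, this gives $\sum\lambda_k<\infty$. ∎

Propositions 3.1 and 4.1 prove Theorem 2.1. The explicit thresholds are now statements about numerical sequences.

**LEMMA 4.3.** *Let $\{n_p\}$ be unsafe, and let $\{N_p\}$ be a nondecreasing sequence of positive integers.*

(i) *If $n_p\le N_p$ for all $p$, then $\sum2^{-N_p}/p<\infty$.*

(ii) *If at most $N_m$ of the first $m$ steps are orthogonalized, for all $m$, then $\sum1/(mN_m)<\infty$.*

(iii) *In all cases, $\sum(\log^*n_p/p)^2<\infty$.*

*Proof.* Take the sequences of Theorem 2.1, and let $A_j$ be a set of exactly $T_j$ indices satisfying (6). Fix an integer $C\ge\sum n_p4^{-b_p}$. Then

$$n_1+\dots+n_p\le C4^{b_p}. \tag{21}$$

So the cycles of $A_j$ are completed within the first $C4^{k_j}$ steps. Each of them has length at least $k_{j+1}-k_j+\log_2T_j$.

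In case (i), this gives $N_{C4^{k_j}}\ge k_{j+1}-k_j+\log_2T_j$. Hence $\sum_{k_j\le k<k_{j+1}}2^{-N_{C4^k}}\le1/T_j$.

In case (ii), it gives $N_{C4^{k_j}}\ge T_j(k_{j+1}-k_j)$ as soon as $T_j\ge2$. Hence $\sum_{k_j\le k<k_{j+1}}1/N_{C4^k}\le1/T_j$.

Both conclusions follow by summing over $j$ and grouping the terms of the series along the ranges $[C4^k,C4^{k+1})$.

For (iii), let $\Phi(x)=x+C4^x$. By (6) and (21),

$$k_{j+1}\le\Phi(b_p)\le\Phi(k_j)\qquad(p\in A_j).$$

Let $j_1=1$, and let $j_{i+1}$ be the least $j$ with $k_j>\Phi(k_{j_i})$. Then $k_{j_{i+1}}\le\Phi(\Phi(k_{j_i}))$, and every $p\in A_{j_{i+1}}$ satisfies

$$k_{j_i}<b_p\le k_{j_{i+1}}. \tag{22}$$

The sets $A_{j_i}$ are therefore disjoint. Put $\theta_p=1/T_{j_i}$ on $A_{j_i}$ and $\theta_p=0$ elsewhere, so that $\sum\theta_p^2<\infty$.

Any $p$ satisfying (22) comes after $A_{j_1},\dots,A_{j_i}$, so $\theta_1+\dots+\theta_p\ge i$. Moreover $n_p$ is at most the $(2i+1)$th iterate of $\Phi$ at $k_1$. As $\Phi(x)\le2^{2^x}$ for large $x$, we get $\log^*n_p\le4i+O(1)$. Thus $\log^*n_p\le4(\theta_1+\dots+\theta_p)+O(1)$, and (iii) follows from Hardy's inequality

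$$\sum_p\Big(\frac{\theta_1+\dots+\theta_p}p\Big)^2\le4\sum_p\theta_p^2.\qquad∎$$

*Proof of Theorem 2.2.* Lemma 4.3 gives all the assertions of safety. For the converses we check (5), (6) and (7), for large $j$, and apply Proposition 3.1.

(d) Suppose that $\sum2^{-n_p}/p<\infty$. With $\nu_j=n_{2^j}$, we have $\sum2^{-\nu_j}<\infty$. For $2^j\le p<2^{j+1}$, put

$$b_p=k_j=2j+\lceil\log_2\nu_{j+1}\rceil,\qquad T_j=\min\big(2^j,\ 2^{\nu_j+k_j-k_{j+1}}\big).$$

Then $\sum n_p2^{-b_p}\le\sum2^{-j}$, and $1/T_j\le2^{-j}+8\cdot2^{-\nu_j}\nu_{j+2}/\nu_{j+1}$. The terms with $\nu_{j+2}=\nu_{j+1}$ are summable. For the other large $j$, the hypothesis $\nu_{j+2}\le2^{\nu_j/2}$ gives $2^{-\nu_j}\nu_{j+2}/\nu_{j+1}\le\nu_{j+1}^{-2}$, and the integers $\nu_{j+1}$ concerned are distinct. Hence $\sum1/T_j<\infty$. For large $j$, $T_j$ is a positive integer, and the inclusion in (6) holds for all the $2^j\ge T_j$ indices with $b_p=k_j$.

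(a) Suppose that $\sum2^{-N_p}/p<\infty$. For $2^j\le p<2^{j+1}$, put

$$n_p=\nu_j=\min_{0\le i\le j}(N_{2^i}+j-i).$$

Then $n_p\le N_p$, $\ \nu_j\le\nu_{j+1}\le\nu_j+1$, and $\sum2^{-\nu_j}\le2\sum2^{-N_{2^i}}<\infty$. So (d) applies.

(b) and (e). Suppose that all large integers are divided into consecutive blocks $I_j$, whose sizes $T_j$ satisfy $\sum1/T_j<\infty$ and $T_j=O(2^j)$. Suppose also that $n_p=W(j)$ on $I_j$ for large $j$. Put $b_p=k_j=W(j-1)+2j$ on $I_j$, and $b_p=0$ before the first block. For large $j$,

$$\sum_{p\in I_j}n_p2^{-b_p}=T_j4^{-j},\qquad k_j+W(j)-k_{j+1}=W(j-1)-2\ge\log_2T_j.$$

So (5)–(7) hold, and it remains to find such blocks.

For (e) with $\gamma<1/2$, take $I_j=\{p:\lfloor p^\gamma\rfloor=j\}$, whose size is of order $j^{1/\gamma-1}$.

For (b), suppose that $\sum(\log^*N_p/p)^2<\infty$. Let $c_i$ be the least number among $1,2,4,\dots$ that exceeds $\log^*N_{2^{i+2}}$. By monotonicity, $\sum c_i^22^{-i}<\infty$, so $c_i\le2^i$ for $i\ge i_0$. Cut each range $[2^i,2^{i+1})$, $i\ge i_0$, into $c_i$ equal blocks, and number all the blocks $I_1,I_2,\dots$ in order. Then $\sum1/T_j=\sum_{i\ge i_0}c_i^22^{-i}$ and $T_j\le2^{i_0+j}$. If $p\in I_j\cap[2^{i+1},2^{i+2})$ with $i\ge i_0$, then $j>c_i>\log^*N_p$, so $W(j)\ge N_p$. We put $n_p=W(j)$ for these $p$, and $n_p=N_p$ for the finitely many others.

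(c) Suppose that $\sum1/(mN_m)<\infty$, and let $m_j=2^{2^j}$. Two applications of the condensation test show that $\varepsilon_j=2^j/N_{m_j}$ is summable. So is

$$\eta_j=2^{-j}+16\sum_{i\ge j}(2/3)^{i-j}\varepsilon_i.$$

Put $T_j=\lfloor1/\eta_j\rfloor\le2^j$. Choose $j_0\ge4$ such that $T_j\ge1$ for $j\ge j_0$; then $\sum_{j\ge j_0}1/T_j<\infty$. For each $j\ge j_0$, let a group of $T_j$ consecutive cycles of length $2^{j+2}$ begin at step $m_j$. This group ends before step $2m_j$. Give all the other cycles length one.

No step before $m_{j_0}$ is orthogonalized. If $m_j\le m<m_{j+1}$ with $j\ge j_0$, the number of orthogonalized steps among the first $m$ is at most

$$\sum_{i=j_0}^jT_i2^{i+2}\le\sum_{i\le j}\frac{(3/2)^{j-i}}{16\varepsilon_j}\,2^{i+2}\le\frac{2^j}{\varepsilon_j}\le N_m.$$

Put $b_p=k_j=2^{j+1}$ for the cycles of group $j$ and for all the earlier cycles that have not yet received a value. Then $\sum n_p2^{-b_p}\le\sum2m_j/m_j^2<\infty$. Finally $k_j+2^{j+2}\ge k_{j+1}+\log_2T_j$, which is (6). ∎

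## 5. CONCLUSION

The divergence found in [3] persists when the improvement of the greedy step is orthogonalization against the atoms selected since the last restart, with exact selection and no ties. Theorem 2.1 identifies all the schedules for which it can occur. Safety is not monotone in the cycle lengths: very short cycles and extremely long ones are safe, while linear and geometric growth are not.

Some questions remain. Like Temlyakov's criterion [13], Theorem 2.1 involves auxiliary sequences, and we do not have a closed form for arbitrary schedules comparable to that of [10]. We obtained a starting vector made of two atoms under the additional condition (7), which covers all the cases of Theorem 2.2; we do not know whether every unsafe schedule admits one. Finally, our dictionaries depend on the schedule and contain strongly correlated atoms. The results do not decide what happens for a fixed structured dictionary, such as the Gabor or chirp dictionaries discussed in [3].
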